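# Equilibria of Trembling-Hand Games Across All Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how equilibrium play in an extensive-form game depends on the probability $\epsilon$ with which each unintended action is executed. Algorithms for Extensive-Form Perfect Equilibria describe play for all sufficiently small $\epsilon$. We ask how many times the move at one information set can flip as $\epsilon$ runs over its whole range.

For one-player and two-player zero-sum games with perfect information and $N$ nodes, the worst-case answer is $N^{\Theta(\log N)}$. In these games, one can decide in quasi-polynomial time whether a given interval contains a noise level at which every equilibrium prescribes a given move. Under the Exponential Time Hypothesis this is optimal up to the constant in the exponent, already for one player on a binary tree without chance.

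With two players, dropping either the zero-sum or the perfect-information assumption raises the answer to $2^{\Theta(N)}$ and makes the decision problem NP-hard. Moreover, every Boolean circuit yields a polynomial-size two-player game of perfect information whose opening move, at all but finitely many $\epsilon\in(0,1/2)$, is the output of the circuit on the leading binary digits of $2\epsilon$. All results concern exact equilibria, with payoffs written in binary.

## Introduction

A player who may fail to execute a move should plan for the failure. Selten (1975) models this by requiring every action to be played with some minimum probability. An Extensive-Form Perfect Equilibrium (EFPE) is a limit of equilibria as these probabilities vanish.

Farina and Gatti (2017) study the game $\Gamma(\epsilon)$ in which the minimum is $\epsilon$ for every action. For two players they find a *negligible positive perturbation*: a number $\epsilon^*$ of polynomial bit length such that a single basis of a linear complementarity problem solves $\Gamma(\epsilon)$ throughout $(0,\epsilon^*]$. They also observe that a non-vanishing $\epsilon$ models physical agents whose actions are subject to execution noise. Later algorithms again treat the limit (Farina, Gatti, and Sandholm 2018; Bernasconi, Marchesi, and Trovò 2024; Ganzfried 2026) or one fixed noise level (Kroer, Farina, and Sandholm 2017).

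The noise level of a physical agent is seldom negligible, and is seldom known exactly. It is therefore natural to ask what lies above $\epsilon^*$. How often can the right move change as the noise grows? Can one tell whether a move becomes the right one somewhere in a range of noise levels? To our knowledge, these questions have not been studied.

The closest results come from parametric optimization. With one linear parameter, a linear program can have exponentially many breakpoints (Murty 1980). A shortest-path problem on $n$ vertices has $n^{\Theta(\log n)}$ in the worst case (Gusfield 1980; Carstensen 1983; Mulmuley and Shah 2001), even on planar graphs (Gajjar and Radhakrishnan 2019). These lower bounds do not extend to trees: already on series-parallel graphs the number is linear (Correa et al. 2017). For weights of degree $D$, Gajjar and Radhakrishnan prove the upper bound $n^{\log n+(\alpha(n)+O(1))^D}$, where $\alpha$ is the inverse Ackermann function. In $\Gamma(\epsilon)$, however, the degree can be as large as the depth, rejected branches still contribute to the payoff, and the players optimize different objectives.

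We answer both questions for the classes in the table below. A *flip* is a change in the move that all equilibria prescribe at an information set. The problem SOME-NOISE asks whether all equilibria prescribe a given move at some noise level in a given interval. We write $N$ for the number of nodes and $S$ for the input length. ETH is the Exponential Time Hypothesis (Impagliazzo and Paturi 2001), under which 3-SAT on $n$ variables has no $2^{o(n)}$-time algorithm.

| Games | Worst-case flips | SOME-NOISE |
|---|---|---|
| One player, perfect information | $N^{\Theta(\log N)}$ | time $S^{O(\log S)}$; not $S^{o(\log S)}$ under ETH |
| Two players, zero-sum, perfect information | $N^{\Theta(\log N)}$ | time $S^{O(\log S)}$; not $S^{o(\log S)}$ under ETH |
| Two players, general-sum, perfect information (even centipedes) | $2^{\Theta(N)}$ | NP-hard |
| Two players, zero-sum, imperfect information | $2^{\Theta(N)}$ | NP-hard |

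In every row, an equilibrium for a single rational $\epsilon$ and an EFPE can both be found in polynomial time. The first three rows are our main contribution. The last adapts familiar ideas from parametric linear programming to complete the picture.

The first row reflects the multiplicative nature of Selten's perturbation. The additive perturbation used for quasi-perfect equilibria (Miltersen and Sørensen 2010) lets a lone player send all free probability along the best unperturbed continuation, so no move flips.

Two of the results used along the way have independent interest. First, trembles allow constant payoffs to simulate payoffs that are polynomials in $\epsilon$ (Lemma 2). Second, noisy backward induction with two players can read the binary digits of the noise level and evaluate any Boolean circuit on them (Theorem 3). Omitted proofs are in the Appendix.

## Preliminaries

Games are finite, have perfect recall, and have one or two players. Payoffs and chance probabilities are rational numbers written in binary, and chance probabilities are positive. We denote by $N$ the number of nodes, by $d$ the depth, and by $\nu\ge2$ the largest number of actions at an information set of a player. Logarithms are in base two. A one-player game counts as zero-sum.

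A game is *binary* if every information set of a player has two actions. A *centipede* is a binary game with perfect information and no chance whose decision nodes form a path. At each node the mover can *stop*, reaching a leaf, or *continue*. The payoffs and the order of the movers are arbitrary.

**Definition 1.** For a *noise level* $\epsilon\in(0,1/\nu)$, the game $\Gamma(\epsilon)$ is $\Gamma$ restricted to behavioral strategies $\pi$ with $\pi(a)\ge\epsilon$ for every action $a$. At an information set with $k$ actions we write
$$\pi(a)=\epsilon+(1-k\epsilon)\,\sigma(a),$$
and call the distribution $\sigma$ the *intention*. An *equilibrium at $\epsilon$* is a Nash equilibrium of $\Gamma(\epsilon)$.

Every node of $\Gamma(\epsilon)$ is reached with positive probability. With perfect information, a profile is therefore an equilibrium exactly when each intention is supported on actions of highest continuation payoff for the mover. Backward induction, with ties broken in favor of the first action, gives an equilibrium $\sigma_\epsilon$ in pure intentions. If no tie occurs, it is the only equilibrium.

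**Definition 2.** An action is *forced* at $\epsilon$ if every equilibrium at $\epsilon$ intends it with probability one. An information set *flips $k$ times* if there are noise levels $\epsilon_0<\dots<\epsilon_k$ and actions $a_0,\dots,a_k$ of that set such that $a_i$ is forced at $\epsilon_i$ and consecutive actions differ.

**Definition 3 (SOME-NOISE).** Given $\Gamma$, an action $a$, and an open interval $I\subseteq(0,1/\nu)$ with rational endpoints, decide whether $a$ is forced at some $\epsilon\in I$.

Neither definition depends on a tie-breaking rule.

**Example 1.** A single player chooses between L and R. After L she chooses between payoffs $10$ and $1$. After R she either takes $9$ or moves on to a choice between $8$ and $-7$. The two actions are worth $10-9\epsilon$ and $9-\epsilon-15\epsilon^2$, and the difference is $(1-5\epsilon)(1-3\epsilon)$. Thus L is forced below $1/5$, R between $1/5$ and $1/3$, and L again above $1/3$.

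The formulation of Farina and Gatti gives a general upper bound.

**Lemma 1.** *In a two-player game, every information set flips at most $2^{O(N)}$ times.*

## Games with Noise-Dependent Payoffs

All our lower bounds use binary games, so that $\epsilon\in(0,1/2)$. Put
$$p=\epsilon(1-\epsilon),\qquad q=1-2\epsilon,\qquad r=\frac{1-\epsilon}{\epsilon}.$$
A *symbolic game* is a binary game whose payoffs lie in the ring $\mathbb K=\mathbb Z[\epsilon,1/(2pq)]$ and are evaluated at the current noise level. This ring contains $1/2$, $1/\epsilon$, $1/(1-\epsilon)$ and $1/q$.

To *rescale* a game is to replace every payoff $u$ of a player by $\lambda u+\beta$, where $\lambda,\beta\in\mathbb K$ and $\lambda>0$ on $(0,1/2)$. This preserves equilibria and transforms expected payoffs in the same way.

We say that $f\in\mathbb K$ has *height at most $h$* if $(2pq)^hf$ is an integer polynomial of degree at most $4h$ whose coefficients have absolute sum at most $32^h$. The height of a product is at most the sum of the two heights. The height of a sum is at most the larger height plus one. Hence polynomially many rescalings by constants of polynomial height keep all heights polynomial.

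**Lemma 2.** *Let $\Gamma$ be a symbolic game whose payoffs, after multiplication by a common factor positive on $(0,1/2)$, are integer polynomials of degree at most $D$. From these polynomials one can build in polynomial time a game $\Gamma'$ with constant integer payoffs, by replacing each leaf with a centipede of $D$ nodes of player 1. For every $\epsilon\in(0,1/2)$, the equilibria of $\Gamma'(\epsilon)$ are those of $\Gamma(\epsilon)$, extended by intending to stop at all new nodes. If $\Gamma$ is zero-sum, so is $\Gamma'$.*

For payoffs of height at most $h$, the lemma applies with $D=4h$. It therefore suffices to construct symbolic games of small size and height.

## Zero-Sum Games with Perfect Information

In this section the *value* of a node is player 1's equilibrium continuation payoff. If a node of player 1 has children of values $v_1,\dots,v_k$, its value is
$$\epsilon\sum_i v_i+(1-k\epsilon)\max_i v_i. \tag{1}$$
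For player 2 the maximum is replaced by a minimum. All values are continuous in $\epsilon$.

A level-by-level count of the polynomial pieces of (1) gives a bound exponential in the depth. We instead split the tree in a balanced way, as in the parallel evaluation of formulas (Brent 1974). The use of parallel decompositions for parametric problems goes back to Megiddo (1983).

A *fragment* $F$ is a subtree in which at most one further subtree has been replaced by a leaf, the *hole*, of variable value $x\in\mathbb R$. Let $\sigma_F(\epsilon,x)$ be the backward-induction profile of $F$, and define the *list*
$$\mathcal L_F(\epsilon)=\{\sigma_F(\epsilon,x):x\in\mathbb R\}.$$
If $F$ has no hole, its list has one member. The zero-sum assumption keeps all other lists short.

**Lemma 3.** *For every fragment $F$ and noise level $\epsilon$, we have $|\mathcal L_F(\epsilon)|\le d+1$.*

*Proof.* Values and choices off the path from the root to the hole do not depend on $x$. Values on the path are nondecreasing in $x$, because (1), its analogue for player 2, and chance averages are all monotone. A mover on the path chooses between the child on the path and the first best of the other children, which is fixed. As $x$ increases, each of these at most $d$ choices changes at most once. ∎

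**Theorem 1.** *Let $\Gamma$ be a zero-sum game with perfect information, possibly with chance moves. There are $(\nu d)^{O(\log N)}$ points that cut $(0,1/\nu)$ into open intervals on which $\sigma_\epsilon$ is constant. In particular, every node flips at most $N^{O(\log N)}$ times. The intervals and their profiles can be computed, and SOME-NOISE decided, in time $(\nu d)^{O(\log N)}\operatorname{poly}(S)$.*

*Proof.* Let $\operatorname{reg}(F)$ be the least $k$ such that deleting $k-1$ points from $(0,1/\nu)$ leaves intervals on which $\mathcal L_F$ is constant. We bound the effect of splitting a fragment once, and then choose the splits.

**One split.** Let $z$ be a non-leaf node of $F$. If $F$ has a hole, we require $z$ to be an ancestor of it. Splitting at $z$ produces an upper fragment $F_0$, with its hole at $z$, and fragments $F_1,\dots,F_k$ rooted at the children of $z$. At most one of the latter has a hole. We claim that
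$$\operatorname{reg}(F)\le\kappa\sum_{i=0}^k\operatorname{reg}(F_i),\qquad\kappa=17\nu^3d^5. \tag{2}$$

Overlay the cut points of all the $F_i$. This gives at most $\sum_i\operatorname{reg}(F_i)$ open intervals. Fix one of them, $J$. A *candidate* is a profile formed from one member of each list $\mathcal L_{F_i}$ on $J$ and, if a player moves at $z$, one action there. Every member of $\mathcal L_F(\epsilon)$ with $\epsilon\in J$ is a candidate. By Lemma 3 there are at most $\nu(d+1)^2$ candidates.

Under a fixed candidate $\tau$, each continuation payoff has the form $\alpha(\epsilon)x+\beta(\epsilon)$, with polynomials of degree at most $d$. We have $\tau=\sigma_F(\epsilon,x)$ exactly when $\tau$ selects the first best action for these payoffs at every node.

Consider the path from the root to the hole, or to $z$ if there is no hole. The subtree of a node off this path lies in one $F_i$ and contains no hole, so the condition holds there throughout $J$. On the path, the condition consists of at most $\nu d$ strict or weak inequalities between $\alpha_i(\epsilon)x+\beta_i(\epsilon)$ and $0$. Whether some $x$ satisfies them all is determined by the signs of
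$$\alpha_i,\qquad\beta_i,\qquad\alpha_i\beta_j-\alpha_j\beta_i .$$
These are at most $2(\nu d)^2$ polynomials of degree at most $2d$. Over all candidates, those not identically zero have at most $16\nu^3d^5$ roots. Cutting $J$ at these roots makes $\mathcal L_F$ constant on each part, which proves (2).

**Balancing.** Suppose $F$ has $n\ge1$ non-leaf nodes. Among the permitted nodes, split at a deepest one whose subtree in $F$ has more than $n/2$ non-leaf nodes. If $F$ has no hole, every part has at most $n/2$ non-leaf nodes. If $F$ has a hole, this holds for the two parts with holes, and the other parts are halved by their next split.

After at most $2\log N+2$ rounds, only single leaves remain, and each has $\operatorname{reg}=1$. There are $N$ of them, since a split at a node with $k$ children adds $k$ fragments. Hence
$$\operatorname{reg}(\Gamma)\le N\kappa^{2\log N+2}=(\nu d)^{O(\log N)}.$$
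A forced action agrees with $\sigma_\epsilon$, so the number of flips is at most twice the number of cut points.

**Computation.** Each polynomial above is computed from a single pure profile, and so has polynomial bit length at every level of the recursion. Isolating its roots, comparing two such roots, and finding a rational point between them take polynomial time (Basu, Pollack, and Roy 2006). We obtain the list on each new interval by testing the candidates at one rational point.

Finally, an action is forced exactly when it is strictly better than its alternatives. By continuity this is an open condition on $\epsilon$, so the cut points can be ignored. On each remaining interval, it is a system of strict univariate polynomial inequalities, which is decided in polynomial time. ∎

## One-Player Games

We now show that Theorem 1 is tight without an opponent. A *tree function* of size $s$ is the value, as a function of $\epsilon$, of a symbolic one-player game with perfect information, no chance, and at most $s$ leaves. Joining two such games under a new root gives
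$$f\oplus g=\epsilon(f+g)+q\max(f,g).$$
A *difference* is an expression $f-g$ in two tree functions. Its size is the sum of their sizes.

For an integer $K\ge2$, define
$$A(x)=\max_{0\le j<K}\left(2r^jx-r^{2j}\right),\qquad B(y)=\max_{0\le j<K}\left(r^{-j}y-2r^j\right).$$

**Lemma 4.** *The following operations are available.*

1. *If $f,g$ are tree functions of sizes $s,s'$, then $f+g$ is a tree function of size $s+s'$.*
2. *If $f$ is a tree function of size $s$, then $A(f)$ and $B(f)$ are tree functions of size $s+K-1$.*
3. *The maximum and the minimum of two differences of sizes $s,s'$ are differences of size $3(s+s')$.*

*Operations 1 and 3 raise the largest height of a payoff by $O(1)$, and operation 2 raises it by $\operatorname{poly}(K)$.*

Operation 2 makes a $K$-way choice while using only one copy of $f$. This is possible because a rejected subtree still contributes to the value. We exploit it to extract a base-$K$ digit from $\epsilon$ at the cost of roughly doubling the tree. The lower bounds for parametric shortest paths rest on a similar trade between size and number of pieces, though with different constructions.

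Fix an integer $L\ge1$ and a power of two $R\ge4$. Set
$$Q=R^K,\qquad\delta_L=\frac1{16Q^2},\qquad\delta_l=\delta_{l+1}^4\quad(1\le l<L).$$
Given $x_1$, let $y_1=-x_1^2$ and
$$x_{l+1}=\frac{3x_l+B(y_l)}{\delta_l},\qquad y_{l+1}=\frac{A(x_l)+y_l}{\delta_l^2}\qquad(1\le l<L). \tag{3}$$
Each step of (3) magnifies $K$ short arcs of the parabola $y=-x^2$ and lays all of them, almost exactly, over one long arc of the same parabola. The next lemma makes this precise.

**Lemma 5.** *Let $3\le r\le R$ and $j_1,\dots,j_L\in\{0,\dots,K-1\}$. Define $v_L=r^{j_L}$ and $v_l=r^{j_l}+\delta_lv_{l+1}$. Then $1\le v_1\le Q/2$, and $v_1$ is strictly increasing in the lexicographic order of $(j_1,\dots,j_L)$. If $x_1=v_1$, then $|x_l-r^{j_l}|\le1/3$ for every $l$.*

*Proof.* Since $1\le r^{j_l}\le Q/4$, induction gives $1\le v_l\le Q/2$. Distinct powers $r^j$ differ by at least $2$, while $0<\delta_lv_{l+1}<1$. This proves the claim about the order.

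Let $e_l=\max\{|x_l-v_l|,\,|y_l+v_l^2|\}$. We show by induction that $e_l\le\delta_l^3$, starting from $e_1=0$. Write $j=j_l$. The bound on $e_l$ implies
$$|x_l-r^j|\le\delta_lQ/2+\delta_l^3\le\tfrac13,\qquad|y_l+r^{2j}|\le\delta_lQ^2/2+\delta_l^3\le\tfrac13 .$$
The first inequality is the desired conclusion, so only the induction step remains.

The $j$-th term attains the maximum in $A$ on $[(r^{j-1}+r^j)/2,\,(r^j+r^{j+1})/2]$, and in $B$ on $[-2r^{2j+1},\,-2r^{2j-1}]$. As $r\ge3$, these intervals contain $x_l$ and $y_l$ respectively. So (3) applies to $(x_l,y_l)$ the affine map
$$(x,y)\mapsto\left(\frac{3x+r^{-j}y-2r^j}{\delta_l},\ \frac{2r^jx-r^{2j}+y}{\delta_l^2}\right).$$
This map has Lipschitz constant at most $Q/\delta_l^2$ in the maximum norm. Substitution shows that it sends $(v_l,-v_l^2)$ to
$$\left(v_{l+1}-\delta_lr^{-j}v_{l+1}^2,\ -v_{l+1}^2\right).$$
Therefore $e_{l+1}\le Q\delta_l+Q^2\delta_l/4\le Q^2\delta_{l+1}^4\le\delta_{l+1}^3$. ∎

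**Theorem 2.** *Let $\varphi$ be a 3-CNF formula on $n$ variables, and let $0<\epsilon^-<\epsilon^+\le1/4$ be rational. In time $2^{O(\sqrt n)}$ times a polynomial in the input length, one can build a binary one-player game with perfect information, no chance, constant payoffs, and root actions* yes *and* no, *with the following properties.*

1. *There are noise levels $\epsilon_b\in(\epsilon^-,\epsilon^+)$, strictly increasing in the lexicographic order of $b\in\{0,1\}^n$, such that* yes *is forced at $\epsilon_b$ if $b$ satisfies $\varphi$, and* no *is forced otherwise.*
2. *If $\varphi$ is unsatisfiable, then* no *is forced at every $\epsilon\in(0,1/2)$.*

*Proof.* Take $L=\lceil\sqrt n\rceil$ and $K=2^L$. Let $R$ be the least power of two with $R\ge1/\epsilon^-$, so that $3\le r\le R$ on $[\epsilon^-,\epsilon^+]$. Pad each assignment $b$ with zeros to length $L^2$, and read it as $L$ digits $j_1,\dots,j_L$ in base $K$.

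**Noise levels.** Let $x_1$ be an affine function of $\epsilon$, with integer coefficients of polynomial length in $K$ and the input, such that $x_1(\epsilon^-)\le0$ and $x_1(\epsilon^+)\ge Q$. For each $b$, the continuous function $x_1-v_1$ is negative at $\epsilon^-$ and positive at $\epsilon^+$. Let $\epsilon_b$ be its first zero between them. If $b$ precedes $b'$, then by Lemma 5 the function for $b$ is positive at $\epsilon_{b'}$. Hence $\epsilon_b<\epsilon_{b'}$.

**Variables.** Both $x_1$ and $y_1$ are single symbolic leaves. By Lemma 4, the functions $x_l,y_l$ of (3) are tree functions whose size satisfies $s_{l+1}\le2s_l+K-1$. Thus $s_l\le2^lK$.

Suppose that variable $i$ is the $k$-th bit of digit $l$. Define
$$X_i=\max\left\{1-|x_l-r^j|\ :\ 0\le j<K,\ \text{the $k$-th bit of $j$ is }1\right\}.$$
By Lemma 5, $X_i(\epsilon_b)\ge2/3$ if $b_i=1$, and $X_i(\epsilon_b)\le-2/3$ if $b_i=0$.

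**Clauses.** Obtain $\Phi$ from $\varphi$ by replacing literals with $\pm X_i$, disjunctions with maxima, and conjunctions with minima. Then $\Phi(\epsilon_b)\ge2/3$ if $b$ satisfies $\varphi$, and $\Phi(\epsilon_b)\le-2/3$ otherwise. Moreover, if $\Phi(\epsilon)>0$ at any noise level, then setting variable $i$ to true exactly when $X_i(\epsilon)>0$ satisfies $\varphi$.

Differences are closed under negation, and $1-|u|=\min(1-u,1+u)$. Arrange all maxima and minima as balanced binary trees. Their total depth is $O(L+\log|\varphi|)$, and by Lemma 4 each level multiplies the size by at most six. Hence $\Phi=f-g$ for tree functions of size $2^{O(L)}\operatorname{poly}(|\varphi|)$. Let *yes* lead to $f$ and *no* to $g+1/2$. Both properties follow.

**Encoding.** Each $1/\delta_l$ is a power of two with $O(4^LK\log R)$ bits. All heights are therefore bounded by $2^{O(L)}$ times a polynomial in the input length. Lemma 2 makes the payoffs constant within the stated time. ∎

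**Corollary 1.** *In binary one-player games with perfect information and no chance, the root can flip $N^{\Omega(\log N)}$ times. Under ETH, SOME-NOISE on these games has no $S^{o(\log S)}$-time algorithm, even for $I=(0,1/2)$.*

*Proof.* Take $\epsilon^-=1/5$ and $\epsilon^+=1/4$. If $\varphi$ consists of its last variable alone, the root flips $2^n-1$ times, while $N\le2^{O(\sqrt n)}$. A general $\varphi$ has $O(n^3)$ distinct clauses, so $S\le2^{O(\sqrt n)}$. An $S^{o(\log S)}$-time algorithm would then solve 3-SAT in time $2^{o(n)}$. ∎

The use of satisfiability on about $\log^2S$ variables as evidence of quasi-polynomial hardness goes back to Megiddo and Vishkin (1988).

## General-Sum Games with Perfect Information

In a general-sum game, backward induction passes a pair of continuation payoffs $(y,z)$ toward the root. We treat these as two registers. Two consecutive nodes suffice to test one register and update both.

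**Lemma 6.** *Let $\theta,a,H\in\mathbb K$. One can prepend to a symbolic centipede a node of player 1, then prepend a node of player 2, and rescale, so that the following holds. Suppose that the old centipede has expected payoffs $(y,z)$ with $|z|<pH$. Let $b=1$ if player 1 intends to continue at her new node, and $b=0$ if she intends to stop.*

1. *Player 1 strictly prefers $b=1$ if $y>\theta$, and $b=0$ if $y<\theta$.*
2. *Whether or not $b$ is optimal, player 2 strictly prefers to stop if $b=1$, and to continue if $b=0$. With this reply, the new expected payoffs are $(y+ab,\ z-Hb)$.*

*Proof.* Put $M=2pH/q$ and $w=\theta+pa/q$. Stopping pays $(\theta,M)$ at player 1's node and $(w,M/2)$ at player 2's node. The first claim is immediate.

If $b=1$, continuing gives player 2 the payoff $(1-\epsilon)z+\epsilon M$. If $b=0$, it gives $\epsilon z+(1-\epsilon)M$. Since $|z|<pH=qM/2$, the former is below $M/2$ and the latter is above it.

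Thus exactly one of the two players intends to stop, and the old centipede is reached with probability $p$ in both cases. The expected payoffs are $p(y,z)+c_b$, where
$$c_1=\epsilon^2(\theta,M)+(1-\epsilon)(w,M/2),\qquad c_0=(1-\epsilon)^2(\theta,M)+\epsilon(w,M/2).$$
We have $c_1-c_0=q(w-\theta,-M/2)=p(a,-H)$. It remains to subtract $c_0$ from all payoffs and divide by $p$. ∎

We call this construction a *test of $y$* with threshold $\theta$, shift $a$ and guard $H$. Exchanging the players gives a *test of $z$*. It requires $|y|<pH$ and produces $(y-Hb,\ z+ab)$.

We write circuits with two-input NOR gates in topological order, the last gate being the output. The next proof stores the wires of a circuit as digits of one number. A similar device appears in the P-completeness proofs of Karloff and Ruzzo (1989).

**Lemma 7.** *Let $C$ be a circuit with $n$ inputs and $m$ gates. One can build in polynomial time a symbolic centipede $G_t$ with $O(n+m)$ nodes and polynomial heights, depending on a parameter $t$. Only its last leaf depends on $t$, and it pays $(\lambda t+\beta_1,\beta_2)$ with $\lambda>0$. There are $n$* reading nodes *of player 1 such that the following holds for all $\epsilon\in(0,1/2)$ and $t\in[0,1]$.*

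1. *Fix any pure intentions $b\in\{0,1\}^n$ at the reading nodes. Backward induction at the other nodes meets no ties and gives a profile $\tau_b$ that depends only on $b$. The root stops in $\tau_b$ exactly when $C(b)=1$.*
2. *If $2^nt$ is not an integer, the unique equilibrium is $\tau_b$, where $b$ consists of the first $n$ binary digits of $t$. All its choices are strict.*

*Proof.* Start from the leaf $(t,0)$ and build toward the root. Let $W=4/p\ge16$. For all $j\ge1$,
$$1+W+\dots+W^{j-1}\le2W^{j-1}<pW^j. \tag{4}$$

**Reading the digits.** For $j=1,\dots,n$, prepend a test of $y$ with threshold $2^{-j}$, shift $-2^{-j}$ and guard $W^j$. Player 1's node in this test is the $j$-th reading node. By (4), the hypothesis of Lemma 6 holds for every choice of $b$. After adding the constant $\sum_jW^j$ to player 2's payoffs, we have
$$y=t-\sum_jb_j2^{-j}\in[-1,1],\qquad z=\sum_j(1-b_j)W^j.$$
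If $2^nt$ is not an integer, player 1's strict preferences follow the usual greedy computation of the binary digits of $t$. So the second claim follows from the first.

**Representing the wires.** Give input $j$ the weight $W^j$ and gate $k$ the weight $W^{-k}$. We process these wires in decreasing order of weight. We maintain that $z$ is the sum, over the unprocessed wires, of the weight times a *count* in $\{0,1,2\}$. The count of input $j$ is $1-b_j$. The count of a gate is the number of its processed arguments that are true. When a wire's turn comes, it is therefore true exactly when its count is zero.

**Processing a wire.** Let the wire have weight $\omega$ and count $c$. The lighter wires contribute at most $2\omega/(W-1)<\omega/2$, so
$$c\,\omega\le z<(c+\tfrac12)\,\omega.$$
Let $\Sigma$ be the total weight, with multiplicity, of the gates that the wire feeds. We take three steps.

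- Test $z$ with threshold $3\omega/2$ and shift $-\omega$. This replaces $c$ by $\min(c,1)$.
- Test $z$ with threshold $\omega/2$ and shift $-\omega-\Sigma$.
- Add the constant $\Sigma$ to player 2's payoffs.

Neither test has a tie. Together the steps remove the wire from $z$ and add $\Sigma$ exactly when the wire is true, which preserves the invariant. We give the $j$-th test of $z$ the guard $W^j$. Since $|y|\le1$ initially, (4) again supplies the hypothesis of Lemma 6.

**Output.** Process all wires except the last gate. Then $z=0$ if $C(b)=1$, and $z\ge W^{-m}$ otherwise. Prepend a root at which player 2 can stop with payoffs $(0,W^{-m}/2)$.

Every choice outside the reading nodes is determined by $b$. We used $O(n+m)$ nodes and rescalings, all with constants of polynomial height. ∎

**Theorem 3.** *Given a circuit $C$ with $n$ inputs, one can build in polynomial time a binary two-player game with perfect information, no chance, and constant integer payoffs, with the following property. For every $\epsilon\in(0,1/2)$ that is not a multiple of $2^{-n-1}$, the equilibrium is unique, and the root intends to stop exactly when $C$ accepts the first $n$ binary digits of $2\epsilon$.*

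*Proof.* Put $t=2\epsilon$ in Lemma 7 and apply Lemma 2. ∎

In a game of perfect information, it is easy to find the first noise level at which the whole profile $\sigma_\epsilon$ changes. It is a root of one of the polynomials that compare actions under the profile used near zero. The corresponding threshold for the opening move alone is hard even to estimate.

**Corollary 2.** *Given a binary two-player game with perfect information and an integer $k$ in unary, it is NP-hard to distinguish between two cases: the root flips within $(0,2^{-k})$, or the root action of $\sigma_\epsilon$ is the same for all $\epsilon\in(0,1/2)$.*

*Proof.* Apply Theorem 3 to a circuit that accepts exactly the strings $0^k1b$ with $b$ satisfying a formula $\varphi$. Continuing is forced for all sufficiently small $\epsilon$. If $\varphi$ is satisfiable, stopping is forced somewhere below $2^{-k}$. Otherwise, the first claim of Lemma 7 shows that $\sigma_\epsilon$ continues at every noise level, including those with ties. ∎

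Lemma 2 destroys the centipede shape. We can retain it by working in a short interval.

**Theorem 4.** *In two-player centipedes with constant payoffs, the root can flip $2^{\Omega(N)}$ times, and SOME-NOISE is NP-hard.*

*Proof.* Take $G_t$ from Lemma 7 and replace each symbolic payoff by its value at $\epsilon=1/3$. Let $\ell$ be the number of decision nodes. Let $U\ge1$ be an integer of polynomial bit length that bounds the absolute payoffs for $t\in[0,1]$.

**Margins.** Under a pure profile, the *advantage* at a node is the mover's payoff from the intended action minus that from the other action. Consider noise level $1/3$ and values $t\in[0,1]$ that are multiples of $2^{-n-1}$. All advantages are then integer multiples of $\mu$, where $1/\mu$ is the product of $3^\ell2^{n+1}$ and the denominators of the payoff coefficients.

Under $\tau_b$, the advantage at a non-reading node is affine in $t$ and positive at $t=0$ and $t=1$. It is therefore at least $\mu$ on all of $[0,1]$. At the reading nodes, the advantage is at least $\mu$ when $t$ equals
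$$t_b=\sum_jb_j2^{-j}+2^{-n-1}.$$

**Changing the noise.** Let $\delta=\mu/(4U\ell)$ and $I=(1/3-\delta,1/3)$. Under a fixed pure profile, moving the noise level from $1/3$ to $\epsilon\in I$ changes each continuation payoff by at most $2U\ell\delta=\mu/2$. The payoffs from stopping do not change, so the advantages above remain positive. Induction from the last node gives two facts for $\epsilon\in I$:

- For every $t\in[0,1]$, each equilibrium in pure intentions is some $\tau_b$.
- For $t=t_b$, the unique equilibrium is $\tau_b$.

**Supplying the parameter.** Set $t=(1/3-\epsilon)/\delta$. The payoff vector of the last leaf becomes an affine function $u(\epsilon)$ with decreasing first coordinate. Replace this leaf by a node of player 1 with the constant leaves $u(0)$ and $u(1)$. She strictly prefers the first, so the node is worth $(1-\epsilon)u(0)+\epsilon u(1)=u(\epsilon)$.

The result is a centipede with $O(n+m)$ nodes and payoffs of polynomial bit length. Stopping at the root is forced somewhere in $I$ exactly when $C$ is satisfiable. For $C(b)=b_n$, the game has $O(n)$ nodes and its root flips $2^n-1$ times. ∎

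## Zero-Sum Games with Imperfect Information

It remains to show that Theorem 1 also needs perfect information. The ingredients are known: linear programs can evaluate circuits, their solution paths can encode NP-hard searches (Disser and Skutella 2015), and iterated tent maps oscillate exponentially often (see, e.g., Telgarsky 2016). Lemma 2 lets the noise level serve as the parameter.

**Theorem 5.** *In binary two-player zero-sum games with chance, imperfect information and depth at most five, an information set can flip $2^{\Omega(N)}$ times. SOME-NOISE is NP-hard on these games, even for $I=(0,1/2)$.*

*Proof.* Write $[u]$ for the point of $[0,1]$ nearest to $u$, and let $t=2\epsilon$. A *program* is a sequence of assignments
$$x_k^*=[g_k(t,x_1^*,\dots,x_{k-1}^*)],\qquad k=1,\dots,m.$$
Each $g_k$ is affine, involves at most three variables, and has integer coefficients of absolute value at most $6$.

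**From programs to games.** For $x\in[0,1]^m$ and $y\in[-1,1]^m$, let player 1's payoff be
$$\sum_k8^{-k}y_k\,(g_k(t,x)-x_k).$$
Her optimal strategies minimize $\Psi(x)=\sum_k8^{-k}|x_k-g_k(t,x)|$. Since $x_k^*$ is the projection of $g_k(t,x^*)$ onto $[0,1]$,
$$|x_k-g_k(t,x)|\ge|x_k-x_k^*|+|x_k^*-g_k(t,x^*)|-6\sum_{i<k}|x_i-x_i^*|.$$
Summing gives $\Psi(x)-\Psi(x^*)\ge\frac17\sum_i8^{-i}|x_i-x_i^*|$. Hence $x=x^*$ in every equilibrium.

To realize this payoff, give each player $m$ binary information sets. Let $x_i$ be the probability with which player 1 intends her first action at set $i$. Let $(1+y_k)/2$ be the corresponding probability for player 2 at set $k$.

The payoff is a sum of $O(m)$ terms, each of the form $c\,x_iy_k$ with $c$ constant, or $c\,y_k$ with $c$ affine in $\epsilon$. Chance selects a term uniformly. Player 1 moves at set $i$, if $x_i$ occurs in the term, and then player 2 moves at set $k$. Neither observes anything else.

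Encode player 1's executed action by $X\in\{(1-\epsilon)/q,\,-\epsilon/q\}$ and player 2's by $Y\in\{1/q,\,-1/q\}$. Given the term, these variables are independent with means $x_i$ and $y_k$. Paying $cXY$ or $cY$ thus gives the required payoff up to a positive factor. After multiplication by $8^mq^2$, the leaves are integer polynomials of degree at most two. Lemma 2 yields a game with $O(m)$ nodes and depth at most five.

**The programs.** Put $t_1=[t]$ and, using auxiliary assignments,
$$t_{j+1}=[3t_j]-[3t_j-2],\qquad P_j=[6t_j-3],\qquad\bar P_j=[3-6t_j].$$
The map $t_j\mapsto t_{j+1}$ sends each of $(0,1/3)$ and $(2/3,1)$ affinely onto $(0,1)$. So for each $b\in\{0,1\}^n$, there is an open interval of $t$ on which $P_j=b_j$ and $\bar P_j=1-b_j$ for all $j\le n$. The two intervals that share their first $n-1$ bits are consecutive among these $2^n$ intervals. The information set of $P_n$ therefore flips at least $2^{n-1}$ times, in a game with $O(n)$ nodes.

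For hardness, represent the literals of a 3-CNF formula by $P_j$ and $\bar P_j$, a clause by $[u+v+w]$, and a conjunction by $[u+v-1]$. A satisfying assignment gives output $1$ on its interval. Conversely, output $1$ requires a literal of positive value in every clause. Since $P_j$ and $\bar P_j$ are never both positive, this yields a satisfying assignment. The first action at the output's information set is thus forced at some noise level exactly when the formula is satisfiable. ∎

Together with Lemma 1, Theorems 4 and 5 give the last two rows of the table.

## Conclusion and Future Work

Below a negligible perturbation, one basis describes an equilibrium at every noise level. We have determined how often a move can change above that threshold, up to the constant in the exponent. The worst case is quasi-polynomial for zero-sum games with perfect information, where a single player already attains it. It is exponential for two players once either assumption is dropped.

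Our lower bounds use finely tuned payoffs, and they make no claim about approximate equilibria or typical games. We leave open whether they persist for payoffs in $\{0,1\}$ without chance moves. We also leave open the best constants in the exponents.

## Appendix: Omitted Proofs

**Proof of Lemma 1.** We use the following formulation (Farina and Gatti 2017, Lemma 2 and its proof), with chance probabilities absorbed into the payoff matrices. The equilibria of $\Gamma(\epsilon)$ are given by the solutions of a system
$$w=M(\epsilon)z+c,\qquad w,z\ge0,\qquad z^\top w=0.$$
The system has $O(N)$ variables, and its entries are polynomials of degree $O(N)$. For each action, one coordinate of $z$ is positive exactly when that action is intended with positive probability.

The matrix $[\,\mathrm{Id},\,-M(\epsilon),\,c\,]$ has $2^{O(N)}$ maximal minors, each of degree $O(N^2)$. Cut $(0,1/\nu)$ at the roots of those that are not identically zero. Let $J$ be one of the resulting open intervals.

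At some point of $J$, take a solution $(w,z)$ of minimal support. Any nonnegative solution of the linear equations with smaller support would also be complementary. So the columns in the support are linearly independent, and they extend to a basis. By Cramer's rule, the coordinates of the basic solution have constant signs on $J$. Throughout $J$ there is therefore an equilibrium with the same set of intended actions, and no flip occurs within $J$. The number of flips is at most twice the number of cut points, which is $2^{O(N)}$. ∎

**Proof of Lemma 2.** Multiply by the common factor, and let $\Lambda$ be an integer exceeding the absolute value of every coefficient. Replace each leaf by a centipede of player 1 with leaves $0,\dots,D$, in order from its root. If she intends to stop everywhere, a leaf of index at least $i$ is reached with probability $\epsilon^i$.

Suppose the old leaf paid her $\sum_ia_i\epsilon^i$. At the new leaf $j$, pay her
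$$a_0+\dots+a_j-j\Lambda.$$
These payoffs strictly decrease with $j$, so stopping is strictly best at every new node, whatever is done later. Her expected payoff from the centipede is then
$$\sum_ia_i\epsilon^i-\Lambda(\epsilon+\dots+\epsilon^D).$$

Pay player 2, if present, the partial sums of his own coefficients plus $j\Lambda$. This preserves the zero-sum property. For each player, all old payoffs have been shifted by the same amount, so incentives in the original tree are unchanged. Since all new nodes are reached with positive probability, every equilibrium intends to stop at them. ∎

**Proof of Lemma 4.**

**Sums.** If all payoffs have height at most $h$, then $|f|,|g|\le(32/(2pq))^h$. Let $\Lambda$ be this bound divided by $p$. It has height at most $h+1$. Since $1/\epsilon+1/(1-\epsilon)=1/p$, we have $f/(1-\epsilon)+\Lambda\ge g/\epsilon$. Therefore
$$\left(\frac f{1-\epsilon}+\Lambda\right)\oplus\frac g\epsilon=f+g+(1-\epsilon)\Lambda.$$
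A final shift gives $f+g$.

**The functions $A$ and $B$.** For $c\in\mathbb K$,
$$\frac{f\oplus c}{\epsilon}-rc=f+(r-1)\max(f-c,0).$$
One extra leaf thus keeps values below $c$ unchanged and multiplies the slope above $c$ by $r$.

For every $r>1$, both $A$ and $B$ are increasing and piecewise linear, and their slope is multiplied by $r$ at each of $K-1$ breakpoints. The breakpoints are $(r^j+r^{j+1})/2$ for $A$ and $-2r^{2j+1}$ for $B$, where $0\le j\le K-2$. The values there are $r^{2j+1}$ and $-2r^j(1+r)$ respectively. These lie in $\mathbb K$, have height $O(K)$, and are ordered in the same way for all $\epsilon$.

First rescale $f$ by the leftmost affine piece. Then apply the displayed operation with $c$ running through the breakpoint values in increasing order.

**Maxima and minima.** We use the standard identity for the maximum of two differences. Given $f-g$ and $f'-g'$, put $u=f+g'$ and $u'=f'+g$. Then
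$$\max(f-g,\ f'-g')=\max(u,u')-g-g'=\frac{u\oplus u'}q-\left(\frac\epsilon q(u+u')+g+g'\right).$$
The right-hand side is a difference of size at most $3(s+s')$. Negation exchanges the two parts of a difference, which gives the minimum as well. The height bounds follow by counting the rescalings in each construction. ∎
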